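\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\ft}{\tilde f}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Zeroth-Order Quantum Convex Optimization\\ via Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Augustino et al.\ that a quantum algorithm with noisy function values minimizes a Lipschitz convex function at the rate of classical first-order methods, in every $\ell_p$-space. Earlier analyses show that the function is almost affine on a small grid and then appeal to phase estimation. We replace both steps by one application of Parseval's identity: for an arbitrary function, Fourier sampling through a sine window is essentially as accurate in mean square as classical finite differences. The proof keeps the original gate complexity, tolerates at least as much noise for every $p$, and removes the logarithmic factor from the query complexity. In the Euclidean case the admissible noise grows from $\eps^5/d^{4.5}$ to $\eps^5/d^{3.5}$.
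\end{abstract}

\section{Introduction}

Convex optimization underlies much of machine learning, statistics and operations research, where the number of variables is often very large. The basic task is to
\begin{equation}\label{e:opt}\tag{OPT}
\text{find }\tilde x\in\X\text{ with } f(\tilde x)-f(\xs)\le\eps .
\end{equation}
Here $\X\subseteq\R^d$ is closed and convex, $f:\R^d\to\R$ is convex and $G$-Lipschitz, and $\xs$ is a minimizer of $f$ over $\X$ within distance $R$ of a given starting point. If subgradients are available, $\Oc((GR/\eps)^2)$ of them suffice, whatever the dimension. If only function values are available, the natural classical substitute for a subgradient is a vector of $d$ finite differences, and each of these has to be paid for separately.

Augustino et al.~\cite{AFH25} proved that a quantum computer avoids this cost. By their main theorem, $\Ot((GR/\eps)^2)$ queries to a noisy evaluation oracle solve \eqref{e:opt} in any $\ell_p$-space. Their white-box solvers for semidefinite programs, linear programs and zero-sum games are applications of this black-box result. Its proof rests on the subgradient estimator of van Apeldoorn et al.~\cite{vAGGW20}, and through it on the analysis of Jordan's algorithm~\cite{Jor05} by Gily\'en et al.~\cite{GAW19}.

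In this paper, we prove the theorem directly, by comparing the quantum estimator with the classical finite differences that it replaces. No result of the papers above is used. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{s:black}, we present a two-query subgradient estimator with small mean square error (Lemma~\ref{l:sub}). Its whole quantum analysis is one inequality, which holds for every function (Lemma~\ref{l:parseval}). From it we deduce the main theorem of~\cite{AFH25} for all $p$ at once (Theorem~\ref{t:informal}). Table~\ref{tab} compares the bounds.
\item In Section~\ref{s:smooth}, we note that the same inequality gives the $\Oc(LR^2/\eps)$ rate for $L$-smooth objectives, for which~\cite{AFH25} uses a second estimator.
\end{itemize}

\paragraph{Notation.}
Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. We write $\|\cdot\|$ for the $\ell_p$-norm, $\|\cdot\|_*$ for the $\ell_q$-norm, and $e_1,\dots,e_d$ for the standard basis. The Bregman divergence of $\Phi$ is $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y),x-y}$, and $\Ot$ hides polylogarithmic factors. Norms are compared by means of
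\[
\vartheta:=d^{1/p},\qquad \vartheta_*:=d^{1/q},\qquad \Lambda:=\max\{d,\vartheta_*^2\}.
\]

\section{Black-box setting: quantum subgradients from finite differences}\label{s:black}

\begin{table}[h]
\centering
\caption{\textit{Queries and admissible noise for convex $G$-Lipschitz functions.} The noise columns show only the dependence on $\eps$ and $d$.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
& \textbf{Queries} & \textbf{Noise, $p=2$} & \textbf{Noise, $p<2$} & \textbf{Noise, $p>2$}\\
\midrule
\cite[Thms.~B.3, C.1]{AFH25} & $\Ot(G^2R^2/\eps^2)$ & $\eps^5/d^{4.5}$ & $\eps^5/d^{5-1/p}$ & $\eps^5/d^{5-1/p}$\\
Theorem~\ref{t:main} & $\Oc(G^2R^2/\eps^2)$ & $\eps^5/d^{3.5}$ & $\eps^5/d^{3+1/p}$ & $\eps^5/d^{5-3/p}$\\
\bottomrule
\end{tabular}
\end{table}

We work in the oracle model of~\cite{AFH25}, where the noise is bounded but otherwise adversarial.

\begin{definition}[$\theta$-approximate binary oracle]\label{d:oracle}
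This is a unitary $\ket{x}\ket{y}\mapsto\ket{x}\ket{y\oplus\ft(x)}$, where $\ft$ is any function with $|\ft(x)-f(x)|\le\theta$ for all $x$.
\end{definition}

Jordan's algorithm writes the values of $\ft$ on a small grid into the phases of a superposition and measures in the Fourier basis. We run it once, at a random point near the current iterate, with sine-shaped amplitudes in place of uniform ones. This gives the following estimator, analyzed in Appendix~\ref{a:grad}.

\begin{lemma}[Subgradient estimation in mean square]\label{l:sub}
There is an absolute constant $c_0>0$ with the following property. Let $f:\R^d\to\R$ be convex and $G$-Lipschitz with respect to $\|\cdot\|$. Let $x\in\R^d$, $\xi>0$, $\delta\in(0,1]$, and
\[
0<\theta\le c_0\,\frac{\xi\,\delta^4}{\vartheta\, d\,\Lambda^2}.
\]
With two queries to a $\theta$-approximate binary oracle and $\Ot(d)$ gates, one can sample a vector $g$ such that $\E\|g-s\|_*^2\le\delta^2G^2$, where $s$ is a random vector that always satisfies
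\begin{equation}\label{e:sub}
\|s\|_*\le G\qquad\text{and}\qquad f(y)\ge f(x)+\ip{s,y-x}-\xi\quad\text{for all }y\in\R^d .
\end{equation}
\end{lemma}

The reason is easiest to see in the continuum. For a real amplitude $\psi$, a real phase $\phi$ and a real number $a$,
\begin{equation}\label{e:madelung}
\int\bigl|(-i\partial_j-a)(\psi e^{i\phi})\bigr|^2=\int\psi^2(\partial_j\phi-a)^2+\int(\partial_j\psi)^2 .
\end{equation}
By Parseval's identity, the left side is the mean square distance from $a$ of the $j$th measured frequency. The right side is the mean square distance from $a$ of the $j$th slope of the phase, plus a term that does not involve the phase. Nothing requires the state to be close to a plane wave. On a grid the slope becomes a finite difference, so oracle noise enters just as it does classically. The sine window vanishes where the grid wraps around, which removes the one difference that is not a slope.

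The outer iteration is that of~\cite{AFH25}. Given a mirror map $\Phi$ with domain $\Pc$ and a step size $\eta$, let $g_t$ be the estimate of Lemma~\ref{l:sub} at $x_t$, and set
\begin{equation}\label{e:qmd}\tag{QMD}
x_{t+1}=\argmin_{x\in\X\cap\Pc}\ \bigl\{\eta\ip{g_t,x}+D_\Phi(x,x_t)\bigr\}.
\end{equation}
For $\Phi=\frac12\|\cdot\|_2^2$ this is the projected subgradient method $x_{t+1}=\Pi_\X(x_t-\eta g_t)$.

\begin{theorem}[Zeroth-order nonsmooth optimization, informal version of Theorem~\ref{t:main}]\label{t:informal}
If $f$ is convex and $G$-Lipschitz in the $\ell_p$-norm, then \eqref{e:qmd} solves \eqref{e:opt} with $\Oc((GR/\eps)^2)$ queries to a $\theta$-approximate binary oracle, where:
\begin{itemize}[leftmargin=*]
\item for $p=2$, one has $R=\|x_1-\xs\|_2$, and $\theta$ may be of order $\eps^5/d^{3.5}$;
\item for $p\ne2$, one has $R=\sqrt{D_\Phi(\xs,x_1)}$ with $\Phi$ being $1$-strongly convex, and $\theta$ may be of order $\eps^5/(\vartheta d\Lambda^2)$, which is at least $\eps^5/d^5$.
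\end{itemize}
\end{theorem}

\begin{remark}
This contains \cite[Theorem~2.1]{AFH25}. Remark~\ref{r:compare} checks that its formal versions, Theorems~B.3 and~C.1 there, follow too, with their dependence on every parameter.
\end{remark}

\paragraph{Related work.}
The closest work is~\cite{AFH25}, whose estimator is analyzed as follows in \cite[Lemmas~10, 11, 14, 16--18 and Corollary~15]{vAGGW20}. A discrete Laplacian of $f$ is small at most points. At such a point, a finite-difference gradient is close to every subgradient, and $f$ is uniformly close to an affine function on a small box. Jordan's state is then close to a plane wave, so the tail bound of phase estimation applies~\cite{GAW19}. Repetition and coordinatewise medians raise the success probability, and~\cite{AFH25} finishes with a union bound over the iterations. Chakrabarti et al.~\cite{CCLW20} obtain a similar estimator by mollifying $f$. He et al.~\cite{HYZL22} dispense with repetition for exact oracles in the Euclidean case, but keep the comparison with a plane wave, the tail bound and the union bounds. Our proof has no affine approximation, ideal state, tail bound, median or union bound.

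Several ingredients are borrowed. The random shift, and its analysis through the diagonal of the Hessian, come from the classical estimator of Lee, Sidford and Vempala~\cite{LSV18}, who build on Bubeck and Eldan~\cite{BE16}. Our Lemma~\ref{l:shift} is a coordinatewise variant of \cite[Lemma~9]{LSV18}. The sine state is standard in phase estimation~\cite{LP96,BDM99}, and we prepare it in the manner of~\cite{RIK22}. Koizumi et al.~\cite{KWMY25} compute its mean square error in amplitude estimation, where the phase is linear, and use related windows in Jordan's algorithm. Identity~\eqref{e:madelung} is the splitting of kinetic energy familiar from Madelung's form of quantum mechanics~\cite{Mad27}, and the mirror descent calculation is the textbook one~\cite[Chapter~4]{Bub15}. What we add is the discrete bound for arbitrary phases, Lemma~\ref{l:parseval}, and the observation that the theorem needs no other quantum fact.

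\section{Zeroth-order smooth optimization}\label{s:smooth}

When $\nabla f$ is $L$-Lipschitz, finite differences are accurate at every point, so even the random shift can be dropped. This gives the following by-product.

\begin{theorem}[Informal version of Theorem~\ref{t:smooth}]
If $f$ is also $L$-smooth, mirror descent solves \eqref{e:opt} with $\Oc(LR^2/\eps)$ queries. The noise may be of order $\eps^3/d^2$ for $p=2$, and of order $\eps^3/d^3$ for every $p$.
\end{theorem}

The corresponding tolerances in \cite[Theorem~4.2]{AFH25} are $\eps^4/d^3$ and $\eps^4/d^4$. That result uses suppressed-bias phase estimation, and concerns the last iterate of gradient descent and mirror prox. Ours concerns the average iterate of mirror descent.

\section{Conclusion and discussions}

One Fourier sample does the work of $d$ finite differences, up to a constant factor and an additive term in the mean square error. Once this is known, the dimension-free query bound of~\cite{AFH25} follows by a classical argument.

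\textit{Limitations and future work.} The oracle must still be accurate to an inverse polynomial in $d$, and we do not claim that the exponents in Table~\ref{tab} are optimal. As in~\cite{AFH25}, the algorithm evaluates $f$ slightly outside $\X$. We have not considered accelerated methods.

\appendix
\section*{Technical appendices}

Appendix~\ref{a:prelim} proves Lemma~\ref{l:sub}. Appendix~\ref{a:opt} states the theorems formally and proves them.

\section{Preliminaries}\label{a:prelim}

\subsection{Norms and mirror maps}

The usual comparisons between $\ell_p$-norms give
\begin{equation}\label{e:norms}
\|v\|\le\vartheta\|v\|_\infty,\qquad \|v\|_\infty\le\|v\|_*,\qquad \|v\|_*^2\le\frac{\Lambda}{d}\sum_{j=1}^d v_j^2 .
\end{equation}
A mirror map $\Phi$ is defined on an open convex set $\Pc$ whose closure contains $\X$. We use only that $\Phi$ is differentiable, that the minimum in \eqref{e:qmd} is attained, and that $\Phi$ is $\mu$-strongly convex, meaning $D_\Phi(x,y)\ge\frac\mu2\|x-y\|^2$ on $\X\cap\Pc$.

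\subsection{Convexity and smoothness}

The gradient of a convex function changes little over a short step from a random point.

\begin{lemma}[Random shift]\label{l:shift}
Let $F:\R^d\to\R$ be convex and twice continuously differentiable, with $\|\nabla F\|_\infty\le G$ everywhere. Let $z$ be uniform in $x+[-r,r]^d$. Then for every $v\in\R^d$ and every $j$,
\[
\E\bigl(\partial_jF(z+v)-\partial_jF(z)\bigr)^2\le 2G^2\|v\|_1/r .
\]
\end{lemma}

\begin{proof}
Fix $y\in\R^d$. The average of $\partial_{kk}F(z+y)$ over $z_k$ is a difference of two values of $\partial_kF$ divided by $2r$, so $\E\,\partial_{kk}F(z+y)\le G/r$. The Hessian is positive semidefinite, so $|\partial_{jk}F|\le\frac12(\partial_{jj}F+\partial_{kk}F)$. Hence
\[
\E\bigl|\partial_jF(z+v)-\partial_jF(z)\bigr|\le\int_0^1\sum_{k}|v_k|\;\E\bigl|\partial_{jk}F(z+\tau v)\bigr|\,d\tau\le G\|v\|_1/r .
\]
The absolute value on the left never exceeds $2G$, which gives the claim.
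\end{proof}

\subsection{Quantum gradient estimation}\label{a:grad}

\paragraph{Fourier sampling.}
Let $z\in\R^d$ and $h>0$, and let $N\ge2$ be a power of two. For $u\in\{0,\dots,N-1\}^d$ put
\[
\psi(u):=\prod_{j=1}^d w(u_j),\quad\text{where } w(n):=\sqrt{\frac2N}\,\sin\frac{\pi n}{N},
\qquad\text{and}\qquad
\Psi(u):=\psi(u)\exp\Bigl(\frac{i\ft(z+hu)}{Gh}\Bigr).
\]
The procedure $\textsf{Sample}(z,h,N)$ prepares $\sum_u\Psi(u)\ket u$, applies the inverse quantum Fourier transform to each of the $d$ registers, and measures. We read the outcome as a frequency $\alpha\in\bigl(\frac{2\pi}{N}\mathbb Z\cap(-\pi,\pi]\bigr)^d$. It occurs with probability $|\widehat\Psi(\alpha)|^2$, where
\[
\widehat\Psi(\alpha):=N^{-d/2}\sum_u e^{-i\ip{\alpha,u}}\Psi(u).
\]
The output is $g:=G\alpha$.

This takes two queries and $\Ot(d)$ one- and two-qubit gates, with the usual convention that numbers have polylogarithmically many bits. Indeed, the Fourier transform of $(\ket1-\ket0)/\sqrt2$ has amplitudes $(e^{2\pi in/N}-1)/\sqrt{2N}$. Multiplying by $e^{-\pi in/N}$, with one phase gate per bit of $n$, turns them into $i\,w(n)$. Doing so in each register prepares $\psi$ up to a global phase, and it shows that $\sum_nw(n)^2=1$. One query then computes $\ft(z+hu)$, one phase gate per output bit applies the exponential, and a second query erases the value.

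Write $\Delta_j\ft(y):=(\ft(y)-\ft(y-he_j))/h$ for the classical finite difference.

\begin{lemma}[Fourier sampling versus finite differences]\label{l:parseval}
For any real-valued function $\ft$, any $j$ and any $a\in[-G,G]$, the output of $\textsf{Sample}(z,h,N)$ satisfies
\[
\E(g_j-a)^2\le 12\sum_u\psi(u)^2\bigl(\Delta_j\ft(z+hu)-a\bigr)^2+\frac{240\,G^2}{N^2}.
\]
\end{lemma}

\begin{proof}
Dividing $\ft$ and $a$ by $G$, we may assume $G=1$, so that $g=\alpha$ and $|\alpha_j-a|\le\pi+1$. For $|t|\le\pi+1$ we have $t^2\le6|1-e^{it}|^2$, because $t/(2\sin(t/2))$ increases on $(0,2\pi)$ and is below $2.4$ at $t=\pi+1$. With $u-e_j$ taken modulo $N$, the Fourier transform of $u\mapsto\Psi(u-e_j)$ is $e^{-i\alpha_j}\widehat\Psi(\alpha)$. So Parseval's identity gives
\begin{equation}\label{e:parseval}
\E(g_j-a)^2\le6\sum_\alpha\bigl|(1-e^{i(a-\alpha_j)})\widehat\Psi(\alpha)\bigr|^2=6\sum_u\bigl|\Psi(u)-e^{ia}\Psi(u-e_j)\bigr|^2 .
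\end{equation}
Each term on the right satisfies
\[
\bigl|\Psi(u)-e^{ia}\Psi(u-e_j)\bigr|\le\psi(u)\,\bigl|\Delta_j\ft(z+hu)-a\bigr|+\bigl|\psi(u)-\psi(u-e_j)\bigr| .
\]
For $u_j\ge1$ this is the triangle inequality, since the phases of the two numbers on the left differ by $\Delta_j\ft(z+hu)-a$. For $u_j=0$ it holds because $\psi(u)=0$. Finally, as $w(N)=w(0)$,
\[
\sum_u\bigl(\psi(u)-\psi(u-e_j)\bigr)^2=\sum_{n=1}^{N}\bigl(w(n)-w(n-1)\bigr)^2\le N\cdot\frac2N\cdot\frac{\pi^2}{N^2}\le\frac{20}{N^2}.
\]
Substitute into \eqref{e:parseval}, using $(b+b')^2\le2b^2+2b'^2$.
\end{proof}

\paragraph{Quantum subgradients.} The rest of the argument is classical.

\begin{proof}[Proof of Lemma~\ref{l:sub}]
Let $N$ be the least power of two with $N\ge26\sqrt\Lambda/\delta$, and set
\[
r:=\frac{\xi}{4G\vartheta},\qquad h:=\frac{r}{dN^3}.
\]
With $c_0=1/(4\cdot52^4)$, the hypothesis gives $\theta\le\xi/(4\vartheta dN^4)=Gh/N$. Draw $z$ uniformly from $x+[-r,r]^d$ and return $g=\textsf{Sample}(z,h,N)$.

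For the analysis, let $F$ be the convolution of $f$ with a smooth probability density supported in $\{y:\|y\|\le\theta/G\}$. Then $F$ is smooth, convex and $G$-Lipschitz, and $|F-f|\le\theta$. Put $s:=\nabla F(z)$. Then $\|s\|_*\le G$, and for all $y$,
\[
f(y)\ge F(z)+\ip{s,y-z}-\theta\ge f(x)+\ip{s,y-x}-2G\|z-x\|-2\theta .
\]
Since $G\|z-x\|\le G\vartheta r=\xi/4$ and $\theta\le\xi/4$, this proves \eqref{e:sub}.

Now fix $u$ and $j$. Since $|\ft-F|\le2\theta$, the difference $\Delta_j\ft(z+hu)$ is within $4\theta/h\le4G/N$ of
\[
\Delta_jF(z+hu)=\int_0^1\partial_jF\bigl(z+h(u-\tau e_j)\bigr)\,d\tau .
\]
Here $\|h(u-\tau e_j)\|_1\le dNh=r/N^2$. Lemma~\ref{l:shift} and Jensen's inequality therefore give
\[
\E_z\bigl(\Delta_j\ft(z+hu)-s_j\bigr)^2\le2\cdot\frac{16G^2}{N^2}+2\cdot\frac{2G^2}{N^2}=\frac{36G^2}{N^2}.
\]
Apply Lemma~\ref{l:parseval} for each $z$ with $a=s_j$, and average over $z$. This yields $\E(g_j-s_j)^2\le672\,G^2/N^2\le\delta^2G^2/\Lambda$, and then \eqref{e:norms} gives $\E\|g-s\|_*^2\le\delta^2G^2$.
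\end{proof}

\begin{remark}[Finite precision]
About the oracle, the proof uses only that the value returned for $u$ is close to $f(z+hu)$. Decreasing $r$ by at most a factor of two makes $h$ a power of two. Rounding each coordinate of $x$ and of $z-x$ to accuracy $h/(2N\vartheta)$ then adds at most $Gh/N$ to the oracle error. So logarithmically many bits per coordinate suffice, at the price of a constant factor in $c_0$.
\end{remark}

\section{Convex optimization with quantum (sub)gradient estimation}\label{a:opt}

Throughout this appendix, $\X$ is closed and convex with diameter at most $K\in(0,\infty]$ in $\|\cdot\|$, and $\Phi$ is a $\mu$-strongly convex mirror map. The function $f:\R^d\to\R$ is convex and $G$-Lipschitz with respect to $\|\cdot\|$, and is minimized over $\X$ at $\xs\in\X\cap\Pc$. We are given $x_1\in\X\cap\Pc$ and $R>0$ with $D_\Phi(\xs,x_1)\le R^2$. Put
\[
B:=\min\{K,\,3R/\sqrt\mu\}.
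\]
We assume $0<\eps<GB$. This loses nothing: $\|x_1-\xs\|\le B$, so for larger $\eps$ the point $x_1$ already solves \eqref{e:opt}.

\subsection{Convex Lipschitz functions}

\begin{theorem}[Zeroth-order quantum mirror descent]\label{t:main}
There is an absolute constant $c>0$ such that the following holds whenever
\[
\theta\le c\,\frac{\eps^5}{G^4B^4\,\vartheta\, d\,\Lambda^2}.
\]
Run \eqref{e:qmd} for $T=\lceil16G^2R^2/(\mu\eps^2)\rceil$ steps with $\eta=4R^2/(\eps T)$, using Lemma~\ref{l:sub} with $\xi=\eps/8$ and $\delta=\eps/(16GB)$. Then $\frac1T\sum_{t=1}^Tx_t$ solves \eqref{e:opt} with probability at least $3/4$. The algorithm uses $2T$ queries to a $\theta$-approximate binary oracle and $\Ot((d+\mathcal T_{\mathrm{next}})T)$ gates, where $\mathcal T_{\mathrm{next}}$ is the cost of one update \eqref{e:qmd}.
\end{theorem}

\begin{proof}
With $c=c_0/2^{19}$, Lemma~\ref{l:sub} applies and gives the stated costs. Conditionally on the past, it provides at step $t$ a vector $s_t$ satisfying \eqref{e:sub} at $x_t$, such that $\rho_t:=\|g_t-s_t\|_*$ has mean square at most $\delta^2G^2$. By Markov's inequality, $\sum_{t\le T}\rho_t^2\le4T\delta^2G^2$ with probability at least $3/4$. We argue deterministically on this event, where Cauchy--Schwarz and $\|g_t\|_*\le G+\rho_t$ give
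\begin{equation}\label{e:event}
\sum_{t\le T}\rho_t\le2T\delta G,\qquad\sum_{t\le T}\|g_t\|_*^2\le4TG^2 .
\end{equation}

Let $D_t:=D_\Phi(\xs,x_t)$ and $M:=\max_{t\le T+1}\|x_t-\xs\|$. The first-order optimality condition for \eqref{e:qmd} gives
\begin{align}
\eta\ip{g_t,x_{t+1}-\xs}&\le\ip{\nabla\Phi(x_t)-\nabla\Phi(x_{t+1}),\,x_{t+1}-\xs}=D_t-D_{t+1}-D_\Phi(x_{t+1},x_t)\notag\\
&\le D_t-D_{t+1}-\tfrac\mu2\|x_{t+1}-x_t\|^2 .\label{e:step}
\end{align}
Add $\eta\ip{g_t,x_t-x_{t+1}}\le\frac{\eta^2}{2\mu}\|g_t\|_*^2+\frac\mu2\|x_{t+1}-x_t\|^2$, and use \eqref{e:sub} with $y=\xs$:
\[
\eta\bigl(f(x_t)-f(\xs)\bigr)\le\eta\ip{g_t,x_t-\xs}+\eta\xi+\eta\rho_tM\le D_t-D_{t+1}+\frac{\eta^2}{2\mu}\|g_t\|_*^2+\eta\xi+\eta\rho_tM .
\]
Sum over $t\le n$. By \eqref{e:event} and the choice of parameters, for every $0\le n\le T$,
\begin{equation}\label{e:sum}
D_{n+1}+\eta\sum_{t\le n}\bigl(f(x_t)-f(\xs)\bigr)\le R^2+\frac{2\eta^2TG^2}{\mu}+\eta T\xi+2\eta T\delta GM\le\frac{R^2}{2}\Bigl(7+\frac MB\Bigr).
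\end{equation}

Suppose that $M>B$. Since $M\le K$, we then have $B=3R/\sqrt\mu$. For the $n$ with $\|x_{n+1}-\xs\|=M$, the left side of \eqref{e:sum} is at least $\frac\mu2M^2=\frac92R^2(M/B)^2$, which exceeds the right side. Hence $M\le B$. Taking $n=T$ and using convexity, we conclude that
\[
f\Bigl(\frac1T\sum_{t=1}^Tx_t\Bigr)-f(\xs)\le\frac{4R^2}{\eta T}=\eps .\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original statements]\label{r:compare}
Up to the rounding of $T$, our step size equals $\frac RG\sqrt{\mu/T}$, the one used in~\cite{AFH25}. Since $B^4\le9K^2R^2/\mu$ and $\Lambda\le d\vartheta_*$, our noise condition holds whenever
\[
\theta\le\frac c9\cdot\frac{\mu\,\eps^5}{G^4R^2K^2\,\vartheta_*^2\,\vartheta\,d^3},
\]
which is the condition of \cite[Theorem~C.1]{AFH25}. For $p=2$, take $\Phi=\frac12\|\cdot\|_2^2$, $\mu=1$ and $R=\|x_1-\xs\|_2$. Then $\theta\le\frac{c}{81}\,\eps^5/(G^4R^4d^{3.5})$ suffices, while \cite[Theorem~B.3]{AFH25} asks for $\theta=\Oc(\eps^5/(G^4R^4d^{4.5}))$.

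Like those two theorems, ours takes $f$ to be Lipschitz on $\R^d$. All queries lie in the set $U$ of points within distance $\eps/G$ of $\X$, so it is enough that $f$ be convex and $G$-Lipschitz on $U$. In that case, apply the theorem to the extension $x\mapsto\inf_{y\in U}\{f(y)+G\|x-y\|\}$.
\end{remark}

\subsection{Convex functions with Lipschitz gradients}

\begin{theorem}[Smooth objectives]\label{t:smooth}
Suppose also that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $\R^d$. There is an absolute constant $c'>0$ such that, if $\theta\le c'\eps^3/(LGB^3\vartheta\Lambda^{3/2})$, then \eqref{e:opt} can be solved with probability at least $3/4$ using $2T$ queries, where $T=\lceil2LR^2/(\mu\eps)\rceil$.
\end{theorem}

\begin{proof}
Let $\delta=\eps/(4GB)$, let $N$ be the least power of two with $N\ge26\sqrt\Lambda/\delta$, and put $h=G/(L\vartheta N^2)$. With $c'=208^{-3}$ we have $\theta\le Gh/N$. Run \eqref{e:qmd} with $\eta=2R^2/(\eps T)\le\mu/L$ and $g_t=\textsf{Sample}(x_t,h,N)$. For all $u$ and $j$,
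\[
|\Delta_j\ft(x_t+hu)-\partial_jf(x_t)|\le L\vartheta Nh+2\theta/h\le3G/N .
\]
By Lemma~\ref{l:parseval} and \eqref{e:norms}, the error $\rho_t:=\|g_t-\nabla f(x_t)\|_*$ has mean square at most $\delta^2G^2$. So \eqref{e:event} again holds with probability at least $3/4$. With $D_t$ and $M$ as before, smoothness, convexity and \eqref{e:step} give
\[
\eta\bigl(f(x_{t+1})-f(\xs)\bigr)\le\eta\ip{\nabla f(x_t),x_{t+1}-\xs}+\tfrac{\eta L}{2}\|x_{t+1}-x_t\|^2\le D_t-D_{t+1}+\eta\rho_tM .
\]
Summing, $D_{n+1}+\eta\sum_{t\le n}(f(x_{t+1})-f(\xs))\le R^2(1+M/B)$ for $0\le n\le T$. This forces $M\le B$ by the argument following \eqref{e:sum}. Hence $\frac1T\sum_{t=1}^Tx_{t+1}$ has error at most $2R^2/(\eta T)=\eps$.
\end{proof}

\end{document}
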